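# Contextual Reductions as Forbidden Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farzan and Vandikas proved that the set of contextual reductions of a regular program is recognized by a looping tree automaton. We give a short proof of this theorem that uses no sleep sets. Once each statement of a trace is annotated with the choices made where it is executed, the definition of pruning is a regular expression, and a tree automaton only has to guess the annotations. We also show that, for a program and a candidate proof given by deterministic finite automata, three Horn rules decide whether the proof covers some contextual reduction. Finally, we give a counterexample to the literal statement of their separate theorem on existentially bounded programs, and we prove that theorem under an additional commutation hypothesis.

## 1 Introduction

A *reduction* lets a verifier prove a concurrent program safe by examining only some of its interleavings. Since Lipton [1975], the usual justification for discarding the others has been commutativity. Farzan and Vandikas [2020], cited below as FV, allow both the commutativity relation and the preference among statements to depend on the history of the execution. They call the resulting languages *C-reductions*. Their main theorem (FV, Theorem 5.9) states that a single looping tree automaton (LTA) recognizes all C-reductions of a regular program. This is what lets their verifier search for a reduction and a proof together.

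Their proof has three layers. The pruned traces are re-expressed through two recursively defined objects, *sleep* and *ignore*. An automaton is built for the largest relation under which the program is closed. An LTA with four state components then simulates all of these, and its correctness rests on an induction that is left to the reader. For efficient proof checking, FV add antichains and a combinatorial lemma that eliminates linear orders.

How much of this is needed? The apparent obstacle is that the commutativity relation and the exploration order are arbitrary functions of the history, so an individual reduction need not be regular. The obstacle disappears when the values of these functions are written into the trace. The contributions of this paper are as follows:

- We prove the main theorem, as stated by FV, directly from the definition of pruning. The only outside facts used are the basic ones about regular word languages (Section 4.1). For completeness we include the soundness of C-reductions (Section 4.2).
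- We give a self-contained proof checking algorithm for programs and proofs given by DFAs. Neither the algorithm nor its correctness proof uses tree automata or antichains (Section 5).
- FV also use the words "main theorem", within one subsection, for a comparison with existential boundedness (FV, Theorem 6.1). We show that this statement needs an extra hypothesis, and we prove it under one (Section 6). Nothing else depends on that section.

## 2 Motivating Example

Let `inc` increment a counter, and let `dec` decrement it, blocking at zero. Replacing `inc dec` by `dec inc` is harmless when the counter is positive, so the legality of the swap depends on the history. Take the trace `inc inc inc dec`, and write under each `inc` two decisions that a reduction might make at that point.

| statement | `inc` | `inc` | `inc` | `dec` |
|---|---|---|---|---|
| may `dec` move left across it? | no | yes | yes | |
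| is `dec` explored before it? | no | yes | no | |

This reduction discards the trace, because `dec` can travel to the second position, where it is preferred. The reason is a pattern in the columns: one column with two answers "yes", then any number of columns whose first answer is "yes", then `dec`. The answers may come from an uncomputable function of the history. A finite automaton that *reads* them can still detect the pattern.

## 3 Background

The definitions in this section are those of FV, in slightly different notation.

### 3.1 Programs and Proofs

Let $\Sigma$ be a finite nonempty alphabet of *statements*. Each statement $a$ denotes a relation $[\![a]\!]$ on program states, and a *trace*, that is, a word, denotes the composition of the relations of its letters. A trace is *feasible* if its relation is nonempty. A *program* is a language $P\subseteq\Sigma^*$, and a language is *safe* if it has no feasible trace.

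The alphabet $\widehat\Sigma$ extends $\Sigma$ by letters $\mathrm{indep}_{a,b}$ for $a,b\in\Sigma$, with $[\![\mathrm{indep}_{a,b}]\!]=[\![ab]\!]\setminus[\![ba]\!]$. A *candidate proof* is a regular language $K\subseteq\widehat\Sigma^*$ of infeasible traces.

The *residuals* of $P$ are the languages $\sigma^{-1}P=\{\tau\mid\sigma\tau\in P\}$. A regular language has finitely many. For $L\subseteq\Sigma^*$, put
$$\mathrm{swap}(L)=\{(a,b)\mid a\ne b,\ (ab)^{-1}L\subseteq(ba)^{-1}L\}.$$
The relation that FV call $\mathcal I_P(\sigma)$ is, by its definition, $\mathrm{swap}(\sigma^{-1}P)$.

### 3.2 Reductions

An *admissible pair* $(\mathcal I,O)$ assigns to every $\sigma\in\Sigma^*$ a relation $\mathcal I(\sigma)\subseteq\mathrm{swap}(\sigma^{-1}P)$ and a linear order $<_\sigma$ on $\Sigma$. We read $b<_\sigma a$ as "$b$ is explored before $a$ at $\sigma$". No regularity is assumed of $\mathcal I$ or $O$.

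An *$\mathcal I$-swap* replaces $\sigma ab\rho$ by $\sigma ba\rho$, where $(a,b)\in\mathcal I(\sigma)$. By admissibility, $P$ is closed under $\mathcal I$-swaps.

**Definition 3.1 (pruning).** Let $w=a_1\cdots a_n\in\Sigma^*$, and write $\sigma_i=a_1\cdots a_{i-1}$. A *witness* for $w$ is a pair of positions $i<j$ such that
$$a_j<_{\sigma_i}a_i\qquad\text{and}\qquad(a_l,a_j)\in\mathcal I(\sigma_l)\ \text{ for all } i\le l<j.$$
The trace $w$ is *pruned* if it has a witness. The set of unpruned traces of $P$ is $P{\downarrow_{\mathcal I,O}}$.

**Definition 3.2 (C-reductions).** Let $\mathrm{sound}(\mathcal I)=\{\sigma\cdot\mathrm{indep}_{a,b}\mid(a,b)\in\mathcal I(\sigma)\}$. The set of C-reductions of $P$ is
$$\mathrm{CRed}^*(P)=\{\,P{\downarrow_{\mathcal I,O}}\cup\mathrm{sound}(\mathcal I)\mid(\mathcal I,O)\text{ admissible}\,\}.$$

### 3.3 Tree Automata

A language $R\subseteq\widehat\Sigma^*$ is viewed as a labelling of the tree $\widehat\Sigma^*$ in which exactly the nodes of $R$ are true. An LTA has finitely many states, an initial state, and a set of transitions. A transition consists of a source state, a Boolean label, and one successor state for each letter.

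A *run* on $R$ assigns states to nodes, with the initial state at the root, so that at each node the state, the label and the states of the children form a transition. The LTA *recognizes* the set of languages on which it has a run.

## 4 Contextual Reductions

### 4.1 Representability

The proof follows Section 2. The tree automaton guesses the annotation at each node and runs a word automaton along every branch.

**Theorem 4.1** (FV, Theorem 5.9). *For every regular program $P$, the set $\mathrm{CRed}^*(P)$ is recognized by an LTA.*

*Proof.* Let $\Gamma$ be the finite set of *choices* $(H,<)$, where $H\subseteq\Sigma\times\Sigma$ and $<$ is a linear order on $\Sigma$. Under an admissible pair, the *record* of $a_1\cdots a_n$ is the word $(\gamma_1,a_1)\cdots(\gamma_n,a_n)$ with $\gamma_i=(\mathcal I(\sigma_i),<_{\sigma_i})$. For $b\in\Sigma$, define three subsets of $\Gamma\times\Sigma$:
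$$\begin{aligned}
X_b&=\{((H,<),a)\mid(a,b)\in H,\ b<a\},\\
Y_b&=\{((H,<),a)\mid(a,b)\in H\},\\
Z_b&=\Gamma\times\{b\}.
\end{aligned}$$
Definition 3.1 says precisely that a trace is pruned when its record has a factor in
$$\bigcup_{b\in\Sigma}X_b\,Y_b^*\,Z_b. \tag{1}$$
This expression does not depend on $(\mathcal I,O)$. Let $N$ be a complete DFA, with initial state $p_0$, for the words that have no such factor.

The LTA has two states $\mathsf{yes}$ and $\mathsf{no}$, which label their node true and false respectively and send $\mathsf{no}$ to all children. Its other states are the pairs $(L,p)$ of a residual of $P$ and a state of $N$. It starts in $(P,p_0)$. From $(L,p)$, each choice $\gamma=(H,<)$ with $H\subseteq\mathrm{swap}(L)$ gives a transition that

- labels the node true iff $\epsilon\in L$ and $p$ is accepting;
- sends $(a^{-1}L,\ p\cdot(\gamma,a))$ to the child $a\in\Sigma$;
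- sends $\mathsf{yes}$ to the child $\mathrm{indep}_{a,b}$ if $(a,b)\in H$, and $\mathsf{no}$ otherwise.

Whatever choices are made, the first component at a node $\sigma\in\Sigma^*$ is $\sigma^{-1}P$. Selecting an available choice at every such node is therefore the same as selecting an admissible pair $(\mathcal I,O)$. Each selection determines a run, and each run comes from a selection.

In that run, the second component at $\sigma$ is the state of $N$ after the record of $\sigma$. Hence the true nodes in $\Sigma^*$ form $P{\downarrow_{\mathcal I,O}}$, and the remaining true nodes form $\mathrm{sound}(\mathcal I)$. ∎

The construction is effective, since inclusion of regular languages is decidable. It also handles a single fixed $\mathcal I$ generated by a finite automaton: carry that automaton's state along, force $H=\mathcal I(\sigma)$, and omit the $\mathrm{indep}$ children. For regular programs this gives Theorems 4.6 and 5.2 of FV.

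The shorter proof costs nothing in size. An NFA that searches for a factor in (1) needs an initial state, one state for each $b$, and an accepting sink. So $N$ needs at most $2^{|\Sigma|}+1$ states. Until the sink is reached, the subsets arising in the determinization are the sleep sets. The subset construction thus produces essentially the automaton of FV, with no invariant about sleep sets to state or verify.

### 4.2 Soundness

Soundness is not needed for Theorem 4.1, but it is the reason to care about C-reductions. The argument is the usual lexicographic one (compare FV, Lemma 4.4).

Fix an admissible pair and a nonempty set $F$ of traces of equal length. The *greedy trace* of $F$ is built from left to right. After a proper prefix $\sigma$, it continues with the $<_\sigma$-first letter that can be completed to a trace of $F$.

**Lemma 4.2.** *If $F$ is closed under $\mathcal I$-swaps, its greedy trace is unpruned.*

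*Proof.* Given a witness $(i,j)$, move $a_j$ left by $\mathcal I$-swaps in the contexts $\sigma_{j-1},\dots,\sigma_i$. The result lies in $F$ and begins with $\sigma_ia_j$. Since $a_j<_{\sigma_i}a_i$, this contradicts the choice of $a_i$. ∎

**Theorem 4.3** (FV, Theorem 5.7). *If some C-reduction of $P$ is safe, then $P$ is safe.*

*Proof.* Let the reduction come from $(\mathcal I,O)$. For $(a,b)\in\mathcal I(\sigma)$, the trace $\sigma\cdot\mathrm{indep}_{a,b}$ is infeasible. So every step of $[\![ab]\!]$ from a state reachable by $\sigma$ is also a step of $[\![ba]\!]$, and $\mathcal I$-swaps preserve feasibility.

If $P$ had feasible traces of some length, they would form a set closed under $\mathcal I$-swaps. By Lemma 4.2, one of them would belong to the reduction. ∎

## 5 A Direct Algorithm for Proof Checking

*Proof checking* asks whether some C-reduction of $P$ is contained in $K$. FV obtain its decidability from Theorem 4.1 by intersecting LTAs and testing emptiness, and they then optimize that test. Here we derive an algorithm directly.

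### 5.1 Fixing the Independence Relation

Let $P$ and $K$ be given by complete DFAs with $n$ and $m$ states. Let $Q$ be the state set of their product, and let $q_\sigma$ be the state reached by $\sigma\in\Sigma^*$. A state is *bad* if its $P$-component accepts and its $K$-component rejects. Following FV (Section 8.1), define
$$\mathcal J(\sigma)=\{(a,b)\in\mathrm{swap}(\sigma^{-1}P)\mid\sigma\cdot\mathrm{indep}_{a,b}\in K\}.$$
This relation can be read off the state $q=q_\sigma$. Write it as $\mathcal J_q$, and put $D_q(a)=\{b\mid(a,b)\notin\mathcal J_q\}$.

An admissible $\mathcal I$ has $\mathrm{sound}(\mathcal I)\subseteq K$ iff $\mathcal I\subseteq\mathcal J$ pointwise, and enlarging $\mathcal I$ preserves all witnesses. So the check succeeds iff there is an $O$ such that, under $(\mathcal J,O)$, no unpruned trace reaches a bad state. Call such an $O$ *good*.

Under $(\mathcal J,O)$, let $A(\sigma)=\{b\in\Sigma\mid\sigma b\text{ is unpruned}\}$. At an unpruned node, this is the complement of the sleep set. We have $A(\epsilon)=\Sigma$, and $A(\sigma)$ depends only on the orders at proper prefixes of $\sigma$.

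**Lemma 5.1.** *If $a\in A(\sigma)$, then $A(\sigma a)=\{b\in A(\sigma)\mid a\le_\sigma b\}\cup D_{q_\sigma}(a)$.*

*Proof.* Since $\sigma a$ and $\sigma$ are unpruned, any witness for $\sigma ab$ or for $\sigma b$ ends at the last letter. If $b\in D_{q_\sigma}(a)$, then $\sigma ab$ has no such witness. Otherwise, it has one starting at the displayed $a$ iff $b<_\sigma a$, and one starting further left iff $\sigma b$ is pruned. ∎

### 5.2 Three Rules

Among any nonempty set $B$ of available letters, one must be explored first, and after that letter all of $B$ is still available. This suggests defining the *losing* pairs as the least subset of $Q\times\mathcal P(\Sigma)$ closed under the following rules.

- **(Bad)** If $q$ is bad, then $(q,B)$ is losing.
- **(Grow)** If $(q,B)$ is losing and $b\in\Sigma$, then $(q,B\cup\{b\})$ is losing.
- **(Step)** If $B\ne\emptyset$ and $(q\cdot a,\ B\cup D_q(a))$ is losing for every $a\in B$, then $(q,B)$ is losing.

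**Theorem 5.2.** *Let $P$ and $K$ be given by complete DFAs with $n$ and $m$ states. Some C-reduction of $P$ is contained in $K$ iff $(q_\epsilon,\Sigma)$ is not losing. This can be decided in time $\mathcal O(n^2|\Sigma|+nm|\Sigma|2^{|\Sigma|})$ on a unit-cost RAM, with subsets of $\Sigma$ stored as bit vectors.*

*Proof.* ($\rightarrow$) Let $O$ be good. We show by induction on the rules that if $(q,B)$ is losing, then no unpruned $\sigma$ has $q_\sigma=q$ and $B\subseteq A(\sigma)$. For (Bad) this is the goodness of $O$, and for (Grow) it is immediate.

For (Step), suppose there is such a $\sigma$, and let $a$ be the $<_\sigma$-first letter of $B$. Then $\sigma a$ is unpruned, and Lemma 5.1 gives $B\cup D_q(a)\subseteq A(\sigma a)$. This contradicts the induction hypothesis. Taking $\sigma=\epsilon$ now shows that $(q_\epsilon,\Sigma)$ is not losing.

($\leftarrow$) We define $O$ level by level so that $(q_\sigma,A(\sigma))$ is not losing for any unpruned $\sigma$. By (Bad), such an $O$ is good. The condition holds at the root, and at pruned nodes any order will do.

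Let $\sigma$ be unpruned and $q=q_\sigma$. By (Grow), no pair $(q,B)$ with $B\subseteq A(\sigma)$ is losing. By (Step), each nonempty such $B$ contains a letter $a$ for which $(q\cdot a,B\cup D_q(a))$ is not losing. Start with $B=A(\sigma)$, list such an $a$, delete it from $B$, and repeat until $B$ is empty. List the letters outside $A(\sigma)$ last, and let $<_\sigma$ be the order of this list.

When a letter $a\in A(\sigma)$ was selected, $B$ was $\{b\in A(\sigma)\mid a\le_\sigma b\}$. By Lemma 5.1, $(q_{\sigma a},A(\sigma a))$ is not losing.

*Running time.* One backward search in the product of the DFA for $P$ with itself finds all inclusions between residuals, in time $\mathcal O(n^2|\Sigma|)$. The sets $D_q(a)$ then take time $\mathcal O(nm|\Sigma|^2)$. The rule instances are Horn clauses of total size $\mathcal O(nm|\Sigma|2^{|\Sigma|})$. Their least model is found in linear time by keeping, for each clause, a count of its premises not yet derived [Dowling and Gallier 1984]. ∎

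The condition in (Step) is essentially the complemented form of the formula that FV reach at the end of the proof of their Theorem 8.5. The simplification is that its correctness is proved directly. Their theorem bounds one application of a fixed-point operator on antichains, whereas Theorem 5.2 bounds the whole check. We make no claim about performance in practice.

## 6 Relationship to Existential Boundedness

In this section the statements are $\mathrm{send}(e)$, which increments the counter of channel $e$, and $\mathrm{recv}(e)$, which decrements it and blocks at zero. A trace is *$k$-bounded* if no prefix, run from empty channels, leaves more than $k$ messages in a channel.

Write $x\sim_{\mathcal I}y$ if each of $x$ and $y$ can be turned into the other by $\mathcal I$-swaps. Let
$$\mathcal S(\sigma)=\{(a,b)\in\mathrm{swap}(\sigma^{-1}P)\mid[\![\sigma ab]\!]\subseteq[\![\sigma ba]\!]\},$$
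which FV denote by $\mathcal I_P^{\mathrm{sound}}$. Their Theorem 6.1 asserts that if every trace of $P$ is $\sim_{\mathcal S}$-equivalent to a $k$-bounded trace, then for some $O$ all traces of $P{\downarrow_{\mathcal S,O}}$ are $k$-bounded.

**Proposition 6.1.** *This assertion fails for a finite program with two channels and $k=1$.*

*Proof.* Let $a=\mathrm{recv}(1)$, $b=\mathrm{send}(1)$, $c=\mathrm{recv}(2)$ and $d=\mathrm{send}(2)$. Let $P=bd\cdot W$, where $W$ consists of
$$abcd,\ bacd,\ bcad,\ bcda,\ bdca,\ dbca,\ dcba,\ dcab,\ dacb,\ adcb.$$
Consecutive words differ by one adjacent transposition. In both words, the prefix ending with the transposed pair has exactly one completion in $W$, so the two residuals are equal. No prefix of a trace of $P$ can block, so the two prefixes, preceded by $bd$, also have equal semantics. Hence all ten traces are $\sim_{\mathcal S}$-equivalent. Exactly one of them, $bd\cdot abcd$, is 1-bounded.

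Fix $O$. If $d<_{bd}a$, the greedy trace of $P$ does not begin with $bda$. It is therefore not 1-bounded, and it is unpruned by Lemma 4.2.

If $a<_{bd}d$, consider $x=bd\cdot adcb$, which is not 1-bounded. The only adjacent transposition that keeps $x$ in $P$ exchanges positions 3 and 4, so a witness $(i,j)$ must have $j=4$. Position 2 also holds $d$ and each $\mathcal S(\sigma)$ is irreflexive, so $i=3$. This requires $d<_{bd}a$. Hence $x$ is unpruned. ∎

The proof in FV takes for granted that where two equivalent traces first differ, the next letter of either can be moved forward in the other. This holds for Mazurkiewicz traces, but not for arbitrary contextual relations. We make it a hypothesis.

**(Adv)** Whenever $\sigma bv\sim_{\mathcal I}\sigma u$ are traces of $P$, there is a factorization $u=u_1bu_2$ such that $(c,b)$ and $(b,c)$ lie in $\mathcal I(\sigma\tau)$ for every prefix $\tau c$ of $u_1$.

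**Theorem 6.2.** *Suppose that $\mathcal I\subseteq\mathcal S$ satisfies (Adv) and that every trace of $P$ is $\sim_{\mathcal I}$-equivalent to a $k$-bounded trace. Then, for some $O$, every trace of $P{\downarrow_{\mathcal I,O}}$, and hence of $P{\downarrow_{\mathcal S,O}}$, is $k$-bounded.*

*Proof.* At each $\sigma$, explore first the letters $a$ for which $\sigma a$ is $k$-bounded. Let $x\in P$ be unpruned. Choose a $k$-bounded $y\sim_{\mathcal I}x$ whose common prefix $\sigma$ with $x$ is longest. Suppose $y\ne x$, so that $x$ continues with a letter $a$ and $y$ with a letter $b\ne a$.

By (Adv), $b<_\sigma a$ would give $x$ a witness. So $a<_\sigma b$, and since $\sigma b$ is $k$-bounded, so is $\sigma a$. Applying (Adv) in the other direction gives
$$y=\sigma v_1av_2\ \sim_{\mathcal I}\ y'=\sigma av_1v_2 .$$
Here $a$ does not occur in $v_1$, by irreflexivity, and $[\![\sigma a\tau]\!]=[\![\sigma\tau a]\!]$ for every prefix $\tau$ of $v_1$.

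We claim that $y'$ is $k$-bounded. Every prefix of $y'$ other than these $\sigma a\tau$ has the semantics of a prefix of $y$. If $\sigma a\tau$ can run from empty channels, then so can $\sigma\tau$, which is a prefix of $y$. After $\sigma a\tau$, each channel holds no more than it does after $\sigma\tau$, except for the channel $e$ when $a=\mathrm{send}(e)$. In that case $\tau$ has no send on $e$, so $e$ holds no more than it does after $\sigma a$.

Thus $y'$ is $k$-bounded and shares the longer prefix $\sigma a$ with $x$, a contradiction. So $x=y$. ∎

## 7 Related Work

**Tree automata for reductions.** The closest work is FV, to whom the definitions and the statements of Theorems 4.1 and 4.3 are due. The use of LTAs to represent sets of reductions comes from Farzan and Vandikas [2019], who treat a fixed symmetric relation. Both papers build on sleep sets [Godefroid 1996]. The two halves of Theorem 5.2, which take the first element of a set and peel off one element at a time, do the work of Lemma 8.4 of FV. The exchange argument in Theorem 6.2 is also theirs. Our coarser exploration order removes its nested case analysis.

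**Lexicographic normal forms.** For a fixed order and a fixed symmetric commutation relation, Anisimov and Knuth [1979] characterized the lexicographically least representatives by forbidden factors. Expression (1) is their pattern over an annotated alphabet. Guessing an auxiliary labelling is the standard projection construction for tree automata [Thomas 1997]. Our proof of Theorem 4.1 combines these two classical ideas.

**Later work on reductions.** Farzan, Klumpp and Podelski [2022] parametrize verification by a preference order. Cheng and Farzan [2025] use contextual lexicographic orders to construct products of recursive programs. Enea, Farzan and Klumpp [2026] study the complexity of checking that a proposed reduction is sound. These papers construct or check one reduction at a time. We know of no proof of Theorem 4.1 in the literature other than that of FV.

## 8 Conclusion and Future Work

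C-reductions of a regular program are representable because pruning is a regular property of annotated traces. The proof uses nothing else about expression (1), so it applies to any pruning rule that is regular over finitely many local choices. A natural next step is to look for sound rules of this kind that prune more than Definition 3.1 does when commutativity is not symmetric.
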